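# A Short Proof of the Counterfactual Criterion for Sufficient Cause Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

For a binary outcome with deterministic potential outcomes and any number of binary causes, VanderWeele and Robins gave counterfactual conditions under which a set of causes must occur together in some sufficient cause. A short, self-contained proof of their theorem is given here. The proof evaluates the largest part of the outcome that can be represented without the interaction. Necessity and sufficiency both follow from the resulting identity, with no case distinction and no use of minimal sufficient causes. The known empirical conditions, with and without positive monotonic effects, are then recovered when the remaining causes are not intermediate variables and confounding is controlled.

## 1. Introduction

An investigator studying several exposures often wants to know whether they act through a common mechanism. In the sufficient-component cause model of Rothman (1976), this asks whether they are components of a single sufficient cause. Different collections of sufficient causes can produce the same potential outcomes, so VanderWeele and Robins (2006) say that binary causes interact when they occur together in every such collection. Their central result, Theorem 3 of that paper, relates this property to the existence of an individual who has the outcome when all of the causes are present and does not have it when any one is removed. The original proof passes through minimal and non-redundant representations. VanderWeele and Richardson (2012, Theorem 3.2) gave a more direct proof, which is the simplest earlier one known to me. This paper gives a simpler one. The theorem itself is not new.

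Section 2 sets out the framework. Section 3 states the theorem and explains the idea of the proof. Section 4 deduces the empirical conditions, including those for monotonic effects. Section 5 compares the argument with earlier proofs and with related work on Boolean functions, and Section 6 concludes. The proofs are in the Appendix and depend on no outside result.

## 2. Sufficient Causes

The view of a cause as one component of a jointly sufficient set of conditions is associated with Mackie (1965) and Rothman (1976). Greenland and Poole (1988) related it to potential outcomes for two binary causes. The definitions below are those of VanderWeele and Robins (2006), in abbreviated notation.

Let $X_1,\dots,X_s$ be binary causes of a binary outcome $D$ in a population $\Omega$. For $x\in\{0,1\}^s$, let $D_x(\omega)\in\{0,1\}$ be the outcome that individual $\omega$ would have if the causes were set to $x$. Let $\mathcal D(\omega)$ be the vector of these $2^s$ values. The observed outcome is assumed to be the potential outcome at the observed values of the causes.

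A *literal* is a cause $X_i$ or its complement $\overline{X_i}=1-X_i$. A *conjunction* $G$ is a product of literals from distinct causes, the empty product being 1. Its value at $x$ is $G(x)$, and it *holds* at $x$ if $G(x)=1$. A conjunction *lacks* $X_j$ if the literal $X_j$ is not one of its factors; it may still have $\overline{X_j}$ as a factor. The symbol $\bigvee$ denotes the maximum.

Fix $m$ with $1\le m\le s$. The causes of interest are $X_1,\dots,X_m$, and the others are $Z=(X_{m+1},\dots,X_s)$. Split $x$ accordingly as $(u,z)$, and write $D_u(\omega)$ for the outcome when only $X_1,\dots,X_m$ are set, to the value $u$. A component of $Z$ is an *intermediate variable* if it is affected by interventions on $X_1,\dots,X_m$. When there is no intermediate variable, the consistency assumption of VanderWeele and Robins is that

$$D_u(\omega)=D_{u,Z(\omega)}(\omega)\quad\text{for all } u \text{ and } \omega. \tag{1}$$

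Finally, $\mathbf 1$ is the vector of $m$ ones, and for any binary vector $x$,

$$x^j \text{ denotes } x \text{ with its } j\text{th coordinate set to } 0.$$

Thus $x^j=x$ if that coordinate is already 0. The vectors $\mathbf 1^1,\dots,\mathbf 1^m$ are exactly those $u$ whose coordinates sum to $m-1$.

**Definition 1 (Sufficient Cause Representation).** A sufficient cause representation for $D$ assigns to each conjunction $G$ a binary function $A_G(\omega)$ of $\mathcal D(\omega)$, called its co-cause, so that

$$D_x(\omega)=\bigvee_G A_G(\omega)\,G(x)\quad\text{for all }\omega\text{ and }x. \tag{2}$$

The representation *uses* $G$ if $A_G$ is not identically zero.

**Example 1.** Suppose that every individual has $D_x=x_1x_3\vee x_2(1-x_3)$. One representation is $X_1X_3\vee X_2\overline{X_3}$, and another is $X_1X_3\vee X_2\overline{X_3}\vee X_1X_2$. The causes $X_1$ and $X_2$ occur together in the second but not in the first.

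## 3. Sufficient Cause Interactions

An interaction is a joint occurrence that no choice of representation can remove. The theorem says that this can be decided by looking at one individual, one setting of the causes, and $m$ neighboring settings.

**Definition 2 (Sufficient Cause Interaction).** The causes $X_1,\dots,X_m$ have a sufficient cause interaction if every representation for $D$ uses a conjunction having all of $X_1,\dots,X_m$ among its factors.

**Theorem 1.** Let $D$ and $X_1,\dots,X_s$ be binary, and let $1\le m\le s$.

(a) The causes $X_1,\dots,X_m$ have a sufficient cause interaction if and only if there are $\omega\in\Omega$ and $z\in\{0,1\}^{s-m}$ such that

$$D_{\mathbf 1,z}(\omega)=1\quad\text{and}\quad D_{\mathbf 1^j,z}(\omega)=0\ \text{ for } j=1,\dots,m. \tag{3}$$

(b) Suppose that no component of $Z$ is an intermediate variable, so that (1) holds. If some $\omega$ has $D_{\mathbf 1}(\omega)=1$ and $D_{\mathbf 1^j}(\omega)=0$ for $j=1,\dots,m$, then $X_1,\dots,X_m$ have a sufficient cause interaction.

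Part (b) is Theorem 3(i) of VanderWeele and Robins (2006), and the "only if" half of part (a) is their Theorem 3(ii). Part (a) as a whole is Theorem 3.2 of VanderWeele and Richardson (2012). Interactions involving complements are covered by recoding $X_j$ as $1-X_j$.

The idea of the proof is to give each conjunction that lacks one of $X_1,\dots,X_m$ the largest co-cause it can have, and to see how much of $D$ is then accounted for. Among the conjunctions that hold at $x$ and lack $X_j$, the most restrictive holds at $x$ and $x^j$ only. The part accounted for is therefore $\bigvee_{j\le m}D_xD_{x^j}$, and what remains is exactly the configuration in (3).

In Example 1, with $m=2$, the outcome at $(1,1,1)$ survives the removal of $X_2$, and the outcome at $(1,1,0)$ survives the removal of $X_1$. Hence $X_1$ and $X_2$ have no interaction.

**Remark 1.** Nothing in the proof changes if the co-causes may be arbitrary binary functions of $\omega$. Nor does it matter whether a conjunction may be listed several times, since its co-causes can be merged by taking their maximum.

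**Remark 2.** The proof also shows for whom an interaction term is needed. Let $W_z(\omega)$ be the indicator of (3). By identity (A2) of the Appendix, the conjunctions lacking one of $X_1,\dots,X_m$ can account for every pair $(\omega,x)$ with $D_x(\omega)=1$, except those with $x=(\mathbf 1,z)$ and $W_z(\omega)=1$. They can never account for these exceptions. For each $z$, add the conjunction that holds only at $(\mathbf 1,z)$, with co-cause $W_z$. This completes a representation, so representations always exist. In this one, an individual has a nonzero co-cause for an interaction term only if that individual has one in every representation.

## 4. Sufficient Cause Interactions and Monotonic Effects

Theorem 1 concerns counterfactuals that cannot be observed together. It becomes testable when expressed as a linear inequality, and the inequality can be improved if the direction of the effects is known. The definitions and conditions in this section are again due to VanderWeele and Robins (2006).

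**Definition 3 (Monotonic Effect).** The causes $X_1,\dots,X_m$ have positive monotonic effects on $D$ if $D_v(\omega)\le D_u(\omega)$ for every $\omega$ whenever $v\le u$ coordinatewise.

**Definition 4 (Subordinate Set).** A subordinate set consists of $m-1$ vectors in $\{0,1\}^m$, each with exactly two zeros, and has the following property. For every $k\le m$, its members can be matched one-to-one with the vectors $\mathbf 1^j$, $j\ne k$, so that each member is coordinatewise at most its partner.

**Theorem 2.** Suppose that no component of $Z$ is an intermediate variable, so that (1) holds. Let $\mathcal V$ be the empty set or, if $X_1,\dots,X_m$ have positive monotonic effects, any subordinate set. Each of the following conditions implies that $X_1,\dots,X_m$ have a sufficient cause interaction.

(a) For some $\omega$,

$$D_{\mathbf 1}(\omega)-\sum_{j=1}^m D_{\mathbf 1^j}(\omega)+\sum_{v\in\mathcal V}D_v(\omega)>0. \tag{4}$$

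(b) There are covariates $C$ such that each $D_u$ is independent of $(X_1,\dots,X_m)$ given $C$, and

$$p_{\mathbf 1}(c)-\sum_{j=1}^m p_{\mathbf 1^j}(c)+\sum_{v\in\mathcal V}p_v(c)>0 \tag{5}$$

for all $c$ in a set of positive probability. Here $p_u(c)=E\{D\mid (X_1,\dots,X_m)=u,\ C=c\}$, and each $u$ appearing in (5) is assumed to have positive probability given such $c$.

For discrete $C$, a single stratum suffices in (b). With $\mathcal V$ empty, part (b) is Theorem 4 of VanderWeele and Robins (2006). With $\mathcal V$ subordinate, parts (a) and (b) are their Theorems 5 and 6. For two causes the conditions read $p_{11}-p_{10}-p_{01}>0$ in general, and $p_{11}-p_{10}-p_{01}+p_{00}>0$ under positive monotonic effects.

## 5. Sufficient Cause Interactions and Earlier Proofs

VanderWeele and Robins (2006) first construct a representation from each individual's minimal sufficient causes. They then show that interactions can be detected within non-redundant minimal representations. To obtain (3), they reduce the constructed representation to such a form, find a setting at which exactly one sufficient cause is active, and argue by contradiction from the construction. None of these steps is needed here.

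VanderWeele and Richardson (2012) also dispense with minimality. For one implication they build a representation from two families of conjunctions, one with $s$ literals and one with $s-1$, each with its own formula for the co-causes. They verify it in two cases, according to whether $x_1\cdots x_m$ is 0 or 1. They prove the other implication by a separate argument by contradiction.

The present proof is indebted to theirs: the conjunctions that attain the bound in the Appendix are of the two kinds they use. It is simpler in three respects.

1. No representation has to be designed and then verified. All eligible conjunctions receive co-causes by one rule, and these co-causes are the largest possible by definition.
2. There are no cases. Because $x^j$ is defined for every $x$, settings with $x_1\cdots x_m=0$ are handled in the same step as the others.
3. There is no separate converse. Identity (A2) holds whether or not there is an interaction, and it gives both implications.

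The ingredients have counterparts in the theory of Boolean functions. The largest co-cause of $G$ indicates whether $G$ is an implicant, and covering a function by its implicants is classical (Quine, 1952). That every co-cause is bounded by this indicator is Proposition 2.8 of VanderWeele and Richardson (2012). The map $x\mapsto x^j$ is the forcing operation of Lang, Liberatore and Marquis (2003), whose Proposition 1 is in effect Theorem 1(a) for one individual and $m=1$. The function $D_xD_{x^j}$ is what Darwiche and Marquis (2021) call the universal quantification of the literal $\overline{X_j}$. A parallel observation identifies the features that belong to every sufficient reason for a classifier's decision; see, for example, Capdevielle and Cifuentes (2025). The contribution here is to arrange these ideas so that the $m$-way theorem follows from one identity.

## 6. Concluding Remarks

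For binary causes and a binary outcome with deterministic potential outcomes, the criterion for a sufficient cause interaction rests on one fact: a conjunction that lacks $X_j$ cannot hold at $x$ without holding at $x^j$, and it need hold nowhere else.

The scope of the criterion is unchanged by the new proof. The co-causes used in the argument are logical devices and need not describe real mechanisms, so causes may share a mechanism even when (3) fails. The passage from (3) to observed data still requires the assumptions of Theorem 2, and condition (5) is sufficient but not necessary for an interaction.

## Appendix

**Proof of Theorem 1.** Let $\mathcal G$ be the set of conjunctions that lack at least one of $X_1,\dots,X_m$. Suppressing $\omega$, put

$$S_G=\min\{D_y: G(y)=1\},$$

a binary function of $\mathcal D(\omega)$. Every representation has $A_G\le S_G$ by (2), and $S_G\,G(x)\le D_x$ by definition. So if any co-causes represent $D$ using only $\mathcal G$, the $S_G$ do. That is, there is no interaction if and only if

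$$D_x=\bigvee_{G\in\mathcal G}S_G\,G(x)\quad\text{for all }\omega\text{ and }x. \tag{A1}$$

A conjunction $G$ that holds at $x$ and lacks $X_j$ also holds at $x^j$, so $S_G\le D_xD_{x^j}$. This bound is attained by the product of all literals true at both $x$ and $x^j$, which lacks $X_j$ and holds nowhere else. Hence

$$\bigvee_{G\in\mathcal G}S_G\,G(x)=\bigvee_{j=1}^m D_xD_{x^j}. \tag{A2}$$

Thus (A1) fails exactly when, for some $\omega$ and $x$, we have $D_x=1$ and $D_{x^1}=\dots=D_{x^m}=0$. Such an $x$ differs from each of $x^1,\dots,x^m$, and so has the form $(\mathbf 1,z)$. This proves (a). For (b), take $z=Z(\omega)$ and apply (1). $\square$

**Proof of Theorem 2.** Suppose that there is no interaction. Fix $\omega$, and choose $k$ to maximize $D_{\mathbf 1^k}(\omega)$. Theorem 1(b) gives $D_{\mathbf 1}(\omega)\le D_{\mathbf 1^k}(\omega)$. Also

$$\sum_{v\in\mathcal V}D_v(\omega)\le\sum_{j\ne k}D_{\mathbf 1^j}(\omega).$$

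This is trivial for empty $\mathcal V$, and otherwise follows from monotonicity and the matching in Definition 4. Adding the two inequalities shows that the left side of (4) is at most 0 for every $\omega$. This proves (a).

By (1) and consistency of the observed outcome, $D=D_u$ whenever $(X_1,\dots,X_m)=u$. Conditional independence then gives $p_u(c)=E(D_u\mid C=c)$. The left side of (5) is therefore the conditional expectation of the left side of (4), and so is at most 0 for almost every $c$ at which it is defined. This proves (b). $\square$

## References

Capdevielle, T. and Cifuentes, S. (2025). Feature relevancy, necessity and usefulness: complexity and algorithms. arXiv:2505.09640.

Darwiche, A. and Marquis, P. (2021). On quantifying literals in Boolean logic and its applications to explainable AI. *J. Artif. Intell. Res.* **72**, 285–328.

Greenland, S. and Poole, C. (1988). Invariants and noninvariants in the concept of interdependent effects. *Scand. J. Work Environ. Health* **14**, 125–129.

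Lang, J., Liberatore, P. and Marquis, P. (2003). Propositional independence: formula-variable independence and forgetting. *J. Artif. Intell. Res.* **18**, 391–443.

Mackie, J.L. (1965). Causes and conditions. *Am. Philos. Q.* **2**, 245–264.

Quine, W.V. (1952). The problem of simplifying truth functions. *Am. Math. Monthly* **59**, 521–531.

Rothman, K.J. (1976). Causes. *Am. J. Epidemiol.* **104**, 587–592.

VanderWeele, T.J. and Richardson, T.S. (2012). General theory for interactions in sufficient cause models with dichotomous exposures. *Ann. Statist.* **40**, 2128–2161.

VanderWeele, T.J. and Robins, J.M. (2006). A theory of sufficient cause interactions. *COBRA Preprint Series*, Paper 13.
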